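\documentclass{autart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered,norelsize]{algorithm2e}
\DeclareMathOperator{\dist}{dist}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}
\def\V{\mathbb{V}}
\def\W{\mathbb{W}}
\def\D{\mathbb{D}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Y{\mathcal{Y}}
\def\Vset{\mathcal{V}}

\begin{document}

\begin{frontmatter}
\title{Robust Multi-step Model Predictive Control that Matches the Best Strictly Feasible Controller in Worst-case Average Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a robust nonlinear Model Predictive Control (MPC) law with multi-step predictors whose average cost bound is determined by the true plant, with the prediction error bounds entering only through the constraints. The existing guarantee is a constant computed from the one-step error set, and it needs a one-step invariant terminal set. We assume a continuous plant with measured state, compact constraint and disturbance sets, valid prediction sets, initial feasibility, and a compact terminal set to which the predictors certify a return within the horizon. The controller is recursively feasible, and its cumulative cost exceeds the existing bound by at most a prescribed allowance that may diverge arbitrarily slowly. Its asymptotic average cost is no greater than the best worst-case average that can be guaranteed from every state of the terminal set by a controller that knows the plant and the limit set of the disturbances, and that satisfies the predicted constraints strictly. A scalar example shows that the improvement can be arbitrarily large and that, for deterministic controllers, neither a bounded allowance nor a plant-independent convergence rate is possible.
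\end{abstract}
\end{frontmatter}

\section{Introduction}
Robust Model Predictive Control (MPC) enforces state and input constraints by solving, at every sampling instant, a receding horizon optimal control problem (RHOCP) over sets that enclose the future states. A multi-step predictor supplies each of these sets directly, which avoids propagating errors through a single-step model. Two difficulties follow. Predictions made at different times need not be nested, so feasibility may be lost. Also, the error bounds merge model error with disturbances, so a cost bound derived from them may be far above what the plant can achieve.

For linear systems, \citet{terzi} and \citet{saccani} obtain recursive feasibility through multi-rate formulations. \citet{kohler} review these and other remedies, including variable horizons and intersections of reachable set bounds. For nonlinear systems, \citet{maddalena} certify safety over a finite horizon. The closest work to ours is that of \citet{steffen}, who obtain recursive feasibility with an update at every time step by substituting old predictions for new ones. They assume a terminal set that is invariant for the one-step predictor, and a terminal cost that decreases up to a constant $\sigma^2$. Their Theorems~4 and~5 give recursive feasibility, constraint satisfaction and an average cost of at most $\sigma^2$. This constant is fixed by the one-step error set, and it stays the same even if the plant is undisturbed.

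Several methods use closed-loop data to recover performance lost to model error. \citet{gros} show that MPC with a wrong model can represent the optimal policy if its cost is modified, and \citet{degner} bound the cost of adaptive MPC under parametric uncertainty. \citet{prajapat} obtain safety and near-optimal finite-horizon performance with high probability. They assume a known kernel norm bound on the dynamics, sub-Gaussian noise and a controllable safe set, and these assumptions also let them enlarge the certified region, which we do not attempt. \citet{oh} show that a sufficiently permissive safety filter preserves asymptotic optimality of reinforcement learning in Markov decision processes. Regret bounds without hard state constraints are known for H\"older continuous transition probabilities \citep{ortner} and for episodic deterministic problems with Lipschitz value functions \citep{yang}. These results do not address the optimal worst-case average cost of a constrained plant that is known only to be continuous.

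In this work we replace the bound $\sigma^2$ by
\[
\min\{\sigma^2,\ \sigma_*^2(\D_\infty)\}.
\]
Here $\D_\infty$ is the set of accumulation points of the disturbances that actually occur. The number $\sigma_*^2(\D_\infty)$ is the optimal average cost of the true plant, in the worst case over disturbances in $\D_\infty$ and initial states in the terminal set, among all controllers that satisfy the RHOCP constraints strictly. Those controllers may know the plant and $\D_\infty$, whereas ours knows neither. We keep the continuity, compactness and prediction assumptions of \citet{steffen}, and weaken one-step invariance to a certified return to a compact terminal set. Their bound on cumulative cost is retained up to an allowance that diverges as slowly as desired. The new bound is asymptotic, and the learning time of our construction grows exponentially with dimension.

The method replaces the fixed cost-decrease constraint with a learnt one, and it builds on several known ideas. Safety is separated from learning as in predictive safety filters \citep{wabersich}. The update is the minimax $Q$-learning rule of \citet{heger}, a relative of real-time search \citep{korf}, with discounting used to approximate average cost as in \citet{wei}. Exploration is paid for from a budget, as in \citet{garcelon}. The main new step is to prove that the learnt bound approaches $\sigma_*^2$ or better without assuming that an optimal policy or a regular value function exists. We construct a bounded, possibly discontinuous storage function by a compactness argument, and extend it to all closed-loop states using the time left until the certified return.

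Section~\ref{sec:problem} states the problem and defines $\sigma_*^2$. Sections~\ref{sec:fixed} and~\ref{sec:learnt} treat fixed and learnt cost bounds, and Section~\ref{sec:mpc} combines them and proves the main results. Section~\ref{sec:example} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
The plant and the control parameterisation are
\begin{equation}\label{eq:plant}
x_{k+1}=g(x_k,u_k)+d_k,\qquad u_k=\kappa(x_k)+v_k,
\end{equation}
with $d_k\in\D$, $v_k\in\V$, and constraints $x_k\in\X\subset\R^{n_x}$, $u_k\in\U\subset\R^{n_u}$. The sets $\X,\U,\V,\D$ are nonempty and compact, and $g$ and $\kappa$ are continuous. The controller measures $x_k$ but knows neither $g$ nor $\D$. Its model consists of the sets
\[
\X_i(x,v_{0:i-1})=\{\bar f_i(x,v_{0:i-1})\}\oplus\W_i,\qquad i=1,\dots,N,
\]
where each $\W_i$ is compact and $\oplus$ is the Minkowski sum.

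\begin{assum}\label{as:pred}
For all $x_0\in\X$, $1\le i\le N$, $v_{0:i-1}\in\V^i$ and $d_{0:i-1}\in\D^i$, the solution of \eqref{eq:plant} satisfies $x_i\in\X_i(x_0,v_{0:i-1})$.
\end{assum}

This is a statement about every trajectory, so it also applies when the $v_k$ are chosen by feedback. The stage cost is $\ell(x,v)=\|x\|_Q^2+\|\kappa(x)+v\|_R^2$ with $Q,R\succ0$. We write $\ell_k=\ell(x_k,v_k)$ and let $\bar\ell>0$ be an upper bound on $\ell$ over $\X\times\V$. Distances and unsubscripted norms refer to the maximum norm.

A \emph{plan} is a sequence $\pi=(\pi_0,\dots,\pi_{m-1})\in\V^m$ of length $|\pi|=m\in\{1,\dots,N\}$. A \emph{history} of depth $j\in\{0,\dots,N-1\}$ is a sequence
\[
y=(\xi_{-j},\pi_{-j},\dots,\xi_{-1},\pi_{-1},\xi_0)\in(\X\times\V)^j\times\X
\]
of past states and perturbations, ending with the current state $\xi_0$. A history and a plan define a tube, in which all predictions of the same state are intersected:
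\begin{equation}\label{eq:tube}
\T_0(y,\pi)=\{\xi_0\},\qquad
\T_i(y,\pi)=\bigcap_{s=0}^{\min\{j,N-i\}}\X_{i+s}(\xi_{-s},\pi_{-s:i-1}),\quad 1\le i\le m.
\end{equation}
The plan is \emph{feasible} at $y$ if
\begin{equation}\label{eq:feas}
\T_i\subseteq\X\ \text{ and }\ \kappa(\T_i)\oplus\{\pi_i\}\subseteq\U\ \text{ for } 0\le i<m,\qquad \T_m\subseteq\X_T,
\end{equation}
where the terminal set $\X_T\subseteq\X$ is nonempty and compact. Predictor substitution selects one member of each intersection in \eqref{eq:tube}, so every plan that it certifies is feasible in this sense.

The plan is \emph{strictly feasible} at $y$ if $\pi'$ is feasible at $y'$ for all histories $y'$ and plans $\pi'$, of the same depth and length, that are sufficiently close to $y$ and $\pi$. For continuous $\bar f_i$ it suffices that \eqref{eq:feas} holds with the interiors of $\X$, $\U$ and $\X_T$. Extending a history further into the past can only shrink the tube, and so preserves both feasibility and strict feasibility.

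At time $k$ a controller selects a plan $\pi^k$ and applies $v_k=\pi^k_0$. We denote the closed-loop history of depth $\min\{j,k\}$ by $y_k^j$, and put $y_k=y_k^{N-1}$.

To define the performance benchmark, fix a design parameter $p\in\{0,\dots,N-1\}$. For a nonempty compact set $\D'\subseteq\D$, let $\mathcal C(x_0,\D')$ be the set of deterministic causal controllers that, starting from $x_0$, select a strictly feasible plan at $y^p_k$ for all $k$ and all disturbance sequences in $\D'$. They may be discontinuous, have unlimited memory, and depend on $g$, $\D'$ and $x_0$. With $\inf\emptyset=\infty$, define
\begin{equation}\label{eq:benchmark}
\sigma_*^2(\D')=\sup_{x_0\in\X_T}\ \inf_{\mathcal C(x_0,\D')}\ \sup_{d_0,d_1,\ldots\in\D'}\ \liminf_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\ell_k .
\end{equation}
The costs in \eqref{eq:benchmark} are those of the true plant, and the sets $\W_i$ affect only which plans are allowed. The choice $p=N-1$ allows every predictor substitution and gives the smallest benchmark, while $p=0$ needs the least memory. Note that $\sigma_*^2(\D')\le\sigma_*^2(\D)$. The objective is to satisfy the constraints at all times with an average cost no greater than \eqref{eq:benchmark}.

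\section{Multi-step MPC with a fixed cost bound}\label{sec:fixed}
We first adapt the argument of \citet{steffen} to the tube \eqref{eq:tube} and to a weaker terminal condition. Given a continuous terminal cost $\ell_T\ge0$ and a constant $\sigma$, the objective for a plan of length $m$ is
\[
J(y,\pi)=\sum_{i=0}^{m-1}\max_{x\in\T_i}\ell(x,\pi_i)+\max_{x\in\T_m}\ell_T(x)+(N-m)\sigma^2 .
\]
For histories generated by the plant, the sets $\T_i$ are nonempty by Assumption~\ref{as:pred}. We write $J_k=J(y_k,\pi^k)$. If $\pi^k$ is feasible, then
\[
\ell_k\le J_k\le\bar J:=N(\bar\ell+\sigma^2)+\max_{x\in\X_T}\ell_T(x).
\]

\begin{assum}\label{as:term}
For each $x\in\X_T$, a plan $\pi_T(x)$ is known that is feasible at the depth-zero history $x$ and satisfies $J(x,\pi_T(x))\le\ell_T(x)+N\sigma^2$.
\end{assum}

The inequality serves only to fix $\sigma$, since it always holds with $\ell_T=0$ and $\sigma^2=\bar\ell$. The existence of $\pi_T$ is a robust form of within-$N$-step control invariance \citep{lunardi}. \citet{steffen} assume that $\ell_T(x)=\|x\|_P^2$ with $P\succ0$ and that, for all $x\in\X_T$ and $x^+\in\X_1(x,0)$,
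\begin{equation}\label{eq:onestep}
\kappa(x)\in\U,\qquad x^+\in\X_T,\qquad \ell_T(x^+)-\ell_T(x)\le-\ell(x,0)+\sigma^2 .
\end{equation}
This is the special case $\pi_T(x)=(0)$ of Assumption~\ref{as:term}, with the same $\sigma$. Assumptions~\ref{as:pred} and~\ref{as:term} are in force from now on.

The \emph{fallback plan} $\tilde\pi^k$ is $\pi^{k-1}$ with its first element deleted if $|\pi^{k-1}|\ge2$, and is $\pi_T(x_k)$ otherwise.

\begin{lem}\label{lem:fallback}
Let $\pi^{k-1}$ be feasible at $y_{k-1}$. Then $u_{k-1}\in\U$ and $x_k\in\X$, with $x_k\in\X_T$ if $|\pi^{k-1}|=1$. Moreover, $\pi=\tilde\pi^k$ is feasible at $y_k$ and satisfies
\begin{equation}\label{eq:fixed}
J(y_k,\pi)\le J_{k-1}-\ell_{k-1}+\sigma^2 .
\end{equation}
\end{lem}

\begin{pf}
Assumption~\ref{as:pred} gives $x_k\in\T_1(y_{k-1},\pi^{k-1})$, so the first assertions follow from \eqref{eq:feas}. Let $m=|\pi^{k-1}|$.

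Suppose $m\ge2$. For $1\le i\le m-1$, the set with index $s$ in the intersection defining $\T_{i+1}(y_{k-1},\pi^{k-1})$ is the set with index $s+1$ in the intersection defining $\T_i(y_k,\tilde\pi^k)$. Hence $\T_i(y_k,\tilde\pi^k)\subseteq\T_{i+1}(y_{k-1},\pi^{k-1})$, and we have already shown this for $i=0$. Feasibility follows. So does \eqref{eq:fixed}, since the stage $\ell_{k-1}$ is dropped and the last term of $J$ grows by $\sigma^2$.

Suppose $m=1$. Then $\pi_T(x_k)$ is feasible at $x_k$, hence at $y_k$, and $J(y_k,\pi_T(x_k))\le\ell_T(x_k)+N\sigma^2$. Since $J_{k-1}\ge\ell_{k-1}+\ell_T(x_k)+(N-1)\sigma^2$, we obtain \eqref{eq:fixed}. \qed
\end{pf}

If all plans are feasible and \eqref{eq:fixed} is imposed for $k_1<k<k_2$, then summing and using $J_{k_2-1}\ge\ell_{k_2-1}$ gives
\begin{equation}\label{eq:sumfixed}
\sum_{k=k_1}^{k_2-1}\ell_k\le J_{k_1}+\sigma^2(k_2-k_1).
\end{equation}
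This is the origin of the average cost bound $\sigma^2$. Section~\ref{sec:example} shows that imposing \eqref{eq:fixed} at all times can make it impossible to improve on that bound.

\section{Learnt cost bounds}\label{sec:learnt}
We now replace \eqref{eq:fixed} by a constraint built from observed transitions. It is used during an \emph{epoch}, which is an interval $k_0\le k<k_0+T$ with $k_0\ge N$ and a fixed integer resolution $n\ge1$. In this section, all plans before time $k_0$ are taken to be feasible.

\subsection{Computing the bound \textit{a priori}}
Fix finite sets of candidate plans $\Vset_1\subseteq\Vset_2\subseteq\cdots$ whose union contains a dense subset of $\V^m$ for each $m\le N$. The \emph{cell} of a plan $\pi$ at time $k$ is
\[
C_k(\pi)=\bigl(|\pi|,\ \lfloor n y_k^p\rfloor,\ \lfloor n\pi_0\rfloor\bigr),
\]
with elementwise rounding. Together with one dummy cell used for initialisation, the number of possible cells is $M_n=O(n^\nu)$, where $\nu=(p+1)(n_x+n_u)$. A table $q_k$ assigns a number to each cell, and we define
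\begin{equation}\label{eq:Lambda}
\Lambda_k(\pi)=\tfrac1n\,\ell(x_k,\pi_0)+\bigl(1-\tfrac1n\bigr)\,q_k\bigl(C_k(\pi)\bigr).
\end{equation}
Algorithm~\ref{alg:learn} evaluates finitely many candidates to find a bound $\lambda_k$ on $\Lambda_k$ that can be met, and then imposes that bound in the RHOCP.

\begin{algorithm2e}
\caption{One time step of an epoch}\label{alg:learn}
\DontPrintSemicolon
\lIf{$k=k_0$}{set $q_k\equiv0$ and let $c_{k-1}$ be the dummy cell}
$\mu_k\gets\min\{\Lambda_k(\pi):\pi\in\Vset_n\cup\{\tilde\pi^k\},\ \pi\text{ feasible at }y_k\}$\;
$\lambda_k\gets\max\{q_k(c_{k-1}),\mu_k\}$\;
obtain $\pi^k$ by minimising $J(y_k,\pi)$ subject to \eqref{eq:feas} and $\Lambda_k(\pi)\le\lambda_k$\;
$c_k\gets C_k(\pi^k)$; \ $q_{k+1}\gets q_k$; \ $q_{k+1}(c_{k-1})\gets\lambda_k$\;
\end{algorithm2e}

By Lemma~\ref{lem:fallback} and induction, the set defining $\mu_k$ is nonempty, and its minimiser satisfies the RHOCP constraints. Here and below, the minimisation of $J$ may return any plan that satisfies the constraints, because optimality is never used. In particular, the search may be confined to the cell of the best candidate. The learnt constraint is then a box constraint and a convex quadratic constraint on $\pi_0$.

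\begin{lem}\label{lem:sum}
Summing over an epoch, $\sum_k\ell_k\le\sum_k\lambda_k+2nM_n\bar\ell$.
\end{lem}

\begin{pf}
By \eqref{eq:Lambda} and induction, all table entries lie in $[0,\bar\ell]$. At time $k$ one entry increases by $s_k=\lambda_k-q_k(c_{k-1})\ge0$, so $\sum_ks_k\le M_n\bar\ell$. Let $e_k=q_k(c_k)$, and put $e_{k_0-1}=s_{k_0-1}=0$. Then $q_k(c_{k-1})\le e_{k-1}+s_{k-1}$, so $\lambda_k\le e_{k-1}+s_{k-1}+s_k$. The constraint $\Lambda_k(\pi^k)\le\lambda_k$ gives
\[
\ell_k\le\lambda_k+(n-1)(\lambda_k-e_k)\le\lambda_k+(n-1)(e_{k-1}-e_k+s_{k-1}+s_k).
\]
Summing, and using $e_k\ge0$, proves the bound. \qed
\end{pf}

\subsection{A storage function for the true plant}
It remains to compare $\lambda_k$ with $\sigma_*^2$. The controllers in \eqref{eq:benchmark} need not tolerate any perturbation, and they may approach their average cost arbitrarily slowly. We show that they nevertheless imply a dissipation inequality that uses finitely many plans and survives small errors. The objects in this subsection depend on the plant and are used only in the analysis.

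Let $\Y$ be the set of depth-$p$ histories that are consistent with \eqref{eq:plant} for some disturbances in $\D$, and let $\Y_T$ consist of those with $\xi_0\in\X_T$. Both sets are compact. Write $\ell(y,\pi)=\ell(\xi_0,\pi_0)$. Let $\Phi(y,\pi,d)$ be obtained from $y$ by appending $\pi_0$ and $g(\xi_0,\kappa(\xi_0)+\pi_0)+d$, and then deleting the oldest state and perturbation. This is a uniformly continuous function of $(y,\pi_0,d)\in\Y\times\V\times\D$, and it is $1$-Lipschitz in $d$. If $\pi$ is feasible at $y\in\Y$, then $\Phi(y,\pi,d)\in\Y$, because the new state lies in $\T_1(y,\pi)\subseteq\X$.

Fix a nonempty compact set $\D'\subseteq\D$. For each integer $L\ge1$, define the enlarged successor set
\[
F_L(y,\pi)=\bigl\{y^+\in\Y:\dist\bigl(y^+,\Phi(y,\pi,\D')\bigr)\le1/L\bigr\},
\]
which is nonempty when $\pi$ is feasible at $y\in\Y$.

\begin{lem}\label{lem:storage}
Let $\rho>\sigma_*^2(\D')$. There exist $L$ and $h:\Y\to[-L\rho,N\bar\ell]$ such that
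\begin{enumerate}
\item[(a)] if $h(y)<N\bar\ell$, then some $\pi\in\Vset_L$ is feasible at $y$ and satisfies
\[
\ell(y,\pi)-\rho+\sup_{y^+\in F_L(y,\pi)}h(y^+)\le h(y);
\]
\item[(b)] $h(y)<0$ for all $y\in\Y_T$.
\end{enumerate}
\end{lem}

The proof uses the credit formulation of mean-payoff games \citep[see][]{brim} and the trapping argument for open games of \citet{gale}. Compactness takes the place of a finite state space.

\begin{pf}
Note that $\rho>0$. Define $h_L^0\equiv N\bar\ell$ and
\[
h_L^{j+1}(y)=\min\Bigl\{N\bar\ell,\ \min_\pi\Bigl[\ell(y,\pi)-\rho+\sup_{y^+\in F_L(y,\pi)}h_L^j(y^+)\Bigr]\Bigr\},
\]
where $\pi$ ranges over the plans in $\Vset_L$ that are feasible at $y$, and $\min\emptyset=\infty$. By induction on $j$, we have $h_L^j\ge N\bar\ell-j\rho$, $h_L^{j+1}\le h_L^j$ and $h_{L+1}^j\le h_L^j$. The last inequality holds because $\Vset_L$ grows and $F_L$ shrinks with $L$. Thus $h_L:=h_L^L$ has the required range and is nonincreasing in $L$. It satisfies (a) because $h_L^{L+1}\le h_L$. We must show that it satisfies (b) for some $L$.

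Let $O_L$ be the interior of $\{(y,b):b>h_L(y)\}$ relative to $\Y\times\R$. These open sets increase with $L$, and their union $O$ contains $\Y\times(N\bar\ell,\infty)$.

\emph{Claim.} Let $\pi$ be strictly feasible at $y\in\Y$. If the set
\[
K=\Phi(y,\pi,\D')\times\{b+\rho-\ell(y,\pi)\}
\]
is contained in $O$, then $(y,b)\in O$.

Since $K$ is compact, there are $L$ and $\tau>0$ such that $O_L$ contains every point of $\Y\times\R$ at distance at most $2\tau$ from $K$. By strict feasibility and uniform continuity, there is $\delta>0$ with the following property. If $y'\in\Y$ and $(y',b',\pi')$ is at distance at most $\delta$ from $(y,b,\pi)$, then $\pi'$ is feasible at $y'$ and
\[
\dist\bigl((\Phi(y',\pi',d),\ b'+\rho-\ell(y',\pi')),\ K\bigr)\le\tau\quad\text{for all }d\in\D'.
\]
Choose $L'>\max\{L,1/\tau\}$ so that $\Vset_{L'}$ contains a plan $\pi'$ within $\delta$ of $\pi$, and take $b'=b-\delta$. For every $y'\in\Y$ within $\delta$ of $y$ and every $y^+\in F_{L'}(y',\pi')$, the point $(y^+,b'+\rho-\ell(y',\pi'))$ then lies in $O_L$. Therefore
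\[
h_{L'}^{L}(y^+)\le h_L(y^+)<b'+\rho-\ell(y',\pi').
\]
It follows that $h_{L'}(y')\le h_{L'}^{L+1}(y')\le b-\delta$ for all these $y'$. Hence $(y,b)\in O_{L'}$, which proves the claim.

Now suppose that $(y,0)\notin O$ for some $y\in\Y_T$. Let $x_0$ be the last state of $y$, and take any controller in $\mathcal C(x_0,\D')$. Regarding $y$ as its past gives histories $\bar y_0=y$ and $\bar y_{k+1}=\Phi(\bar y_k,\pi^k,d_k)$. Each $\bar y_k$ extends $y_k^p$, so $\pi^k$ is strictly feasible at $\bar y_k$, and $\bar y_k\in\Y$ for all $k$. Put $b_k=\rho k-\sum_{i<k}\ell_i$.

By the claim, whenever $(\bar y_k,b_k)\notin O$ there is a disturbance $d_k\in\D'$ for which $(\bar y_{k+1},b_{k+1})\notin O$. The resulting sequence keeps $b_k\le N\bar\ell$ for all $k$, so the lower limit of the average cost is at least $\rho$. Since the controller was arbitrary, this contradicts $\rho>\sigma_*^2(\D')$.

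The compact set $\Y_T\times\{0\}$ is therefore contained in $O$, and hence in some $O_L$. For this $L$, the function $h=h_L$ satisfies (b). \qed
\end{pf}

\subsection{Comparison with the benchmark}
While learning, the controller may reach histories at which Lemma~\ref{lem:storage}(a) offers no plan. The fallback plan covers these histories, and this is why a cell records the length of the plan.

\begin{lem}\label{lem:optimism}
Let $\rho>\sigma_*^2(\D')$. There are constants $\varepsilon>0$, $n_0$ and $H$, independent of the closed-loop trajectory, such that $\lambda_k\le\rho+H/n$ throughout every epoch in which $n\ge n_0$ and all disturbances satisfy $\dist(d_k,\D')\le\varepsilon$.
\end{lem}

\begin{pf}
Take $L$ and $h$ from Lemma~\ref{lem:storage}. Set $\varepsilon=1/(2L)$ and $H=L\rho+N\bar\ell$. Choose $n_0\ge L$ so that changing $(y,\pi_0)$ by at most $1/n_0$ changes $\Phi$ by at most $1/(2L)$. Below, $j<k$ denote times in the epoch. Since $k_0\ge N$, we have $y_k^p\in\Y$. From $y_{j+1}^p=\Phi(y_j^p,\pi^j,d_j)$ we obtain
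\begin{equation}\label{eq:samecell}
c_j=C_k(\pi)\quad\Longrightarrow\quad y_{j+1}^p\in F_L(y_k^p,\pi)\ \text{ and }\ |\pi^j|=|\pi| .
\end{equation}
Define
\[
r_k=|\pi^{k-1}|-1,\qquad \eta_k=L\rho+\min\{h(y_k^p),\ r_k\bar\ell\}\in[0,H].
\]
We first show that for each $k$ there are a plan $\pi\in\Vset_n\cup\{\tilde\pi^k\}$, feasible at $y_k$, and a number $\theta\ge0$ such that
\begin{equation}\label{eq:compare}
\ell(x_k,\pi_0)-\rho+\theta\le\eta_k,\qquad \eta_{j+1}\le\theta\ \text{ whenever } c_j=C_k(\pi).
\end{equation}

\textbf{Case 1:} $h(y_k^p)\le r_k\bar\ell$. Since $r_k<N$, Lemma~\ref{lem:storage}(a) provides a plan $\pi\in\Vset_L\subseteq\Vset_n$ that is feasible at $y_k^p$, and hence at $y_k$. Take $\theta=L\rho+\sup\{h(y^+):y^+\in F_L(y_k^p,\pi)\}$. The first inequality in \eqref{eq:compare} is that of Lemma~\ref{lem:storage}(a), and the second follows from \eqref{eq:samecell}.

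\textbf{Case 2:} $h(y_k^p)>r_k\bar\ell$. Then $x_k\notin\X_T$ by Lemma~\ref{lem:storage}(b), so $r_k\ge1$ by Lemma~\ref{lem:fallback}. Take $\pi=\tilde\pi^k$, which has length $r_k$, and $\theta=L\rho+(r_k-1)\bar\ell$. The first inequality holds because $\ell\le\bar\ell$. If $c_j=C_k(\pi)$, then $r_{j+1}=r_k-1$ by \eqref{eq:samecell}, which gives the second.

Next we prove $\mu_k\le\rho+\eta_k/n$ by induction on $k$. For the plan in \eqref{eq:compare}, the entry $q_k(C_k(\pi))$ is either zero or equal to $\mu_{j+1}$ for some $j$ with $j+1<k$ and $c_j=C_k(\pi)$. In both cases it is at most $\rho+\theta/n$, by the induction hypothesis and \eqref{eq:compare}. Hence
\[
\mu_k\le\Lambda_k(\pi)\le\frac{\ell(x_k,\pi_0)}{n}+\Bigl(1-\frac1n\Bigr)\Bigl(\rho+\frac\theta n\Bigr)
\le\rho+\frac{\ell(x_k,\pi_0)-\rho+\theta}{n}\le\rho+\frac{\eta_k}{n}.
\]
Finally, $\lambda_k\le\max_{k_0\le i\le k}\mu_i\le\rho+H/n$. \qed
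\end{pf}

\section{Multi-step MPC with learnt cost bounds}\label{sec:mpc}
The controller runs epochs of resolution $n=1,2,\dots$ and length $T_n=n^{\nu+2}$, and uses the fixed bound \eqref{eq:fixed} between them. Choose any nondecreasing allowance $a(t)\ge0$ with $a(t)\to\infty$ and $a(t)/t\to0$, and define the budget
\[
B_k=J_0+\sigma^2k+a(k)-\sum_{i=0}^{k-1}\ell_i .
\]
An epoch begins only when the budget covers its largest possible cost.

\begin{algorithm2e}
\caption{Multi-step MPC with learnt cost bounds}\label{alg:mpc}
\DontPrintSemicolon
obtain $\pi^0$ by minimising $J(x_0,\pi)$ subject to \eqref{eq:feas}; apply $u_0=\kappa(x_0)+\pi^0_0$; set $n\gets1$\;
\For{$k=1,2,\dots$}{
\If{\textnormal{no epoch is in progress, $k\ge N$ and $B_k\ge\bar\ell T_n+\bar J$}}{start epoch $n$, with $k_0=k$\;}
\eIf{\textnormal{an epoch is in progress}}{
obtain $\pi^k$ from Algorithm~\ref{alg:learn}\;
\lIf{$k=k_0+T_n-1$}{end the epoch and set $n\gets n+1$}
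}{
obtain $\pi^k$ by minimising $J(y_k,\pi)$ subject to \eqref{eq:feas} and \eqref{eq:fixed}\;
}
apply $u_k=\kappa(x_k)+\pi_0^k$\;
}
\end{algorithm2e}

\begin{thm}\label{thm:feas}
Let Assumptions~\ref{as:pred} and~\ref{as:term} hold, and let some plan be feasible at $x_0$. Then the RHOCP in Algorithm~\ref{alg:mpc} is feasible for all $k\ge0$.
\end{thm}

\begin{pf}
If $\pi^{k-1}$ is feasible, then by Lemma~\ref{lem:fallback} the fallback plan satisfies \eqref{eq:feas} and \eqref{eq:fixed}. This settles the case in which no epoch is in progress. During an epoch it shows that $\mu_k$ is well defined, and the candidate attaining $\mu_k$ satisfies \eqref{eq:feas} and $\Lambda_k\le\lambda_k$. \qed
\end{pf}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:pred} and~\ref{as:term} hold, and let some plan be feasible at $x_0$. For every disturbance sequence in $\D$, the system \eqref{eq:plant} under Algorithm~\ref{alg:mpc} satisfies $x_k\in\X$ and $u_k\in\U$ for all $k\ge0$, and
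\begin{equation}\label{eq:transient}
\sum_{k=0}^{t-1}\bigl(\|x_k\|_Q^2+\|u_k\|_R^2\bigr)\le J_0+\sigma^2t+a(t)\quad\text{for all }t\ge1 .
\end{equation}
Furthermore, if $\D_\infty$ is the set of accumulation points of $d_0,d_1,\dots$, then
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\bigl(\|x_k\|_Q^2+\|u_k\|_R^2\bigr)\le\min\{\sigma^2,\ \sigma_*^2(\D_\infty)\}.
\end{equation}
\end{thm}

\begin{pf}
Constraint satisfaction follows from Theorem~\ref{thm:feas} and Lemma~\ref{lem:fallback}.

Inequality \eqref{eq:transient} states that $B_t\ge0$. Up to the start of the first epoch, \eqref{eq:sumfixed} gives $B_k\ge a(k)$. The budget falls by at most $\bar\ell$ per step, so if epoch $n$ starts at $k_0$, then $B_k\ge\bar J$ for $k_0\le k\le k_1:=k_0+T_n$. From $k_1$ up to the start of the next epoch, \eqref{eq:sumfixed} gives
\[
B_k\ge B_{k_1}-\bar J+a(k)-a(k_1)\ge a(k)-a(k_1)\ge0 .
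\]
This proves \eqref{eq:transient}. Since $a(k)\to\infty$, it also shows that every epoch eventually starts.

Let $A$ denote the left side of \eqref{eq:main}. By \eqref{eq:transient}, $A\le\sigma^2$. We show that for every nonempty compact $\D'\subseteq\D$ and every $\rho'>\sigma_*^2(\D')$ there is $\varepsilon>0$, independent of the trajectory, such that
\begin{equation}\label{eq:robust}
\limsup_{k\to\infty}\dist(d_k,\D')<\varepsilon\quad\Longrightarrow\quad A\le\rho' .
\end{equation}
We may assume $\rho'<\sigma^2$. Choose $\rho$ with $\sigma_*^2(\D')<\rho<\rho'$, and take $\varepsilon$ and $H$ from Lemma~\ref{lem:optimism}. Under the premise of \eqref{eq:robust}, that lemma applies to all sufficiently late epochs. Since $nM_n/T_n\to0$, Lemma~\ref{lem:sum} shows that for large $n$ the cost of epoch $n$ is at most
\[
(\rho+H/n)T_n+2nM_n\bar\ell\le\rho'T_n .
\]
The budget at the end of such an epoch is at least $(\bar\ell+\sigma^2-\rho')T_n+\bar J$. For large $n$ this exceeds $\bar\ell T_{n+1}+\bar J$, because $T_{n+1}/T_n\to1$. Hence, from some time $k^*$ onwards, the epochs follow each other without gaps and each has average cost at most $\rho'$. If $t\ge k^*$ lies in epoch $n$, then
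\[
\sum_{k=0}^{t-1}\ell_k\le\bar\ell k^*+\rho't+\bar\ell T_n .
\]
Since $t\ge T_1+\dots+T_{n-1}$, we have $T_n/t\to0$, and \eqref{eq:robust} follows.

Finally, $\D_\infty$ is a nonempty compact subset of $\D$, and $\dist(d_k,\D_\infty)\to0$. Applying \eqref{eq:robust} with $\D'=\D_\infty$ and every $\rho'>\sigma_*^2(\D_\infty)$ gives \eqref{eq:main}. \qed
\end{pf}

Under \eqref{eq:onestep}, the initial solution of \citet{steffen} may be used as $\pi^0$, with the same value of $J_0$. Algorithm~\ref{alg:mpc} therefore meets all the conclusions of their Theorems~4 and~5. By \eqref{eq:benchmark}, no controller restricted to plans that are strictly feasible at $y_k^p$ can guarantee a smaller bound than $\sigma_*^2$ from every state of $\X_T$, even with knowledge of the plant. If the undisturbed plant can be regulated with such plans, the bound has no offset due to $\W_1,\dots,\W_N$.

\begin{cor}\label{cor:gain}
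In addition to the hypotheses of Theorem~\ref{thm:main}, let $0\in\D$ and $\sigma_*^2(\{0\})=0$. Then there is a continuous, strictly increasing function $\beta$, depending on the plant, such that $\beta(0)=0$ and every closed-loop trajectory satisfies
\[
\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\bigl(\|x_k\|_Q^2+\|u_k\|_R^2\bigr)\le\beta\Bigl(\limsup_{k\to\infty}\|d_k\|\Bigr).
\]
\end{cor}

\begin{pf}
Let $\beta_0(r)$ be the supremum of the left side over closed-loop trajectories with $\limsup_k\|d_k\|\le r$. This function is nondecreasing and bounded by $\sigma^2$. By \eqref{eq:robust} with $\D'=\{0\}$, it vanishes and is continuous at $r=0$. Take $\beta(r)=r+\int_1^2\beta_0(sr)\,ds$. \qed
\end{pf}

\begin{rem}
These results concern time averages, and we do not claim pointwise convergence of the state. Under \eqref{eq:onestep}, a pointwise practical stability bound can be enforced as follows. Take $\alpha\in(0,1)$ with $Q\succeq\alpha P$, take $\gamma>\sigma^2/\alpha$, and let $\X^\gamma=\{x\in\X_T:\|x\|_P^2\le\gamma\}$. Since \eqref{eq:onestep} implies $\|x^+\|_P^2\le(1-\alpha)\|x\|_P^2+\sigma^2$, the set $\X^\gamma$ also satisfies \eqref{eq:onestep}, and the fallback plans reach it in finite time. Follow them until then, and start Algorithm~\ref{alg:mpc} with $\X^\gamma$ in place of both $\X$ and $\X_T$. With $m=|\pi^0|$, this gives
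\[
\|x_k\|_P^2\le\max\bigl\{\gamma,\ (1-\alpha)^{k-m}\|x_m\|_P^2+\sigma^2/\alpha\bigr\},\qquad k\ge m .
\]
The bound \eqref{eq:main} then holds with $\sigma_*^2$ defined for the smaller set $\X^\gamma$.
\end{rem}

\section{Examples}\label{sec:example}
Both examples are scalar, with $\kappa=0$ and $Q=R=1$, and both are solved exactly.

The first shows the size of the improvement and the need for the allowance. Let $\X=\X_T=\U=\V=[-1,1]$, $\D=\{0\}$, $\bar f_i=0$ and $\W_i=[0,1]$. Assumption~\ref{as:pred} holds for every plant
\begin{equation}\label{eq:ex1}
x_{k+1}=\varphi(u_k),\qquad \varphi:\R\to[0,1]\ \text{continuous},
\end{equation}
and \eqref{eq:onestep} holds with $P=1$ and $\sigma^2=1$. Every plan is feasible at every history, and hence strictly feasible. Thus $\sigma_*^2(\{0\})=\min_{u\in\U}(\varphi(u)^2+u^2)$, which is the optimum over all controllers.

\begin{prop}\label{prop:necessary}
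Let $x_0=1$. Consider a deterministic causal controller, designed without knowledge of $\varphi$, for which $\sup_t(\sum_{k<t}\ell_k-\sigma^2t)<\infty$ when $\varphi\equiv1$. For every $\epsilon\in(0,1)$ there is a smooth plant \eqref{eq:ex1} on which this controller has average cost $1$, whereas Algorithm~\ref{alg:mpc} has asymptotic average cost at most $\epsilon$.
\end{prop}

\begin{pf}
For $\varphi\equiv1$ we have $\ell_k=1+u_k^2$, so $\sum_ku_k^2<\infty$. Only finitely many $u_k$ lie in $[\sqrt\epsilon/2,\sqrt\epsilon]$, and hence some open subinterval $I$ contains none of them. Choose a smooth $\varphi$ that equals $1$ outside $I$ and vanishes at a point of $I$. The controller generates the same trajectory on this plant, so its average cost is $1$. Since $\sigma_*^2(\{0\})\le\epsilon$, Theorem~\ref{thm:main} completes the proof. \qed
\end{pf}

The proposition applies to every deterministic scheme that imposes a cost-decrease constraint of the form \eqref{eq:fixed}, with this $\sigma$, at all times. This includes Algorithm~2 of \citet{steffen}. It also shows that \eqref{eq:transient} and \eqref{eq:main} cannot both be guaranteed by a deterministic controller if $a$ is bounded. Choosing $I$ to avoid only the first $t$ inputs shows that, for any deterministic controller and any $t$, some plant with $\sigma_*^2(\{0\})\le\epsilon$ gives $\ell_k\ge1$ for all $k<t$. No convergence rate in \eqref{eq:main} can therefore be uniform over plants.

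The second example has no one-step invariant terminal set for the given $\kappa$. Consider
\[
x_{k+1}=\tfrac12x_k+u_k+\omega+d_k,
\]
with an unknown constant offset $|\omega|\le0.25$, $\D=[-0.4,0.4]$, $\X=[-1.95,1.95]$ and $\U=\V=[-0.25,0.25]$. Let $N=2$ and
\[
\bar f_1=\tfrac12x+v_0,\qquad \bar f_2=\tfrac14x+\tfrac12v_0+v_1,\qquad \W_1=\W_2=[-1,1],
\]
so that $\W_1$ is conservative. No nonempty subset of $\X$ satisfies \eqref{eq:onestep}, but Assumption~\ref{as:term} holds with $\X_T=[-1.4,1.4]$ and $\sigma^2=2.425$. From any feasible initial state, if $d_k\to0$, the average cost of Algorithm~\ref{alg:mpc} converges to $0.8\,\omega^2\le0.05$. No controller that respects the constraints does better. The calculations are in Appendix~\ref{app:example}.

\section{Conclusions and future directions}\label{sec:conclusion}
For a continuous plant with valid multi-step predictors and a certified return to the terminal set, we have constructed a recursively feasible controller whose asymptotic average cost is at most the optimal worst-case value among strictly feasible controllers. Prediction errors affect this value only by restricting the available plans. The earlier bound on cumulative cost is preserved up to an arbitrarily slowly diverging term.

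The main limitation is the learning time, since the candidate sets grow and the epochs have length $n^{\nu+2}$. Useful rates will require further structure in the plant. Two other questions remain open: whether the predictors can be used to reduce the number of cells that must be explored, and under what conditions Corollary~\ref{cor:gain} can be strengthened to a pointwise bound.

\begin{thebibliography}{99}

\bibitem[Brim et~al.(2011)]{brim}
Brim, L., Chaloupka, J., Doyen, L., Gentilini, R. \& Raskin, J.-F. (2011), `Faster algorithms for mean-payoff games', \emph{Formal Methods in System Design} \textbf{38}(2), 97--118.

\bibitem[Degner et~al.(2024)]{degner}
Degner, M., Soloperto, R., Zeilinger, M.~N., Lygeros, J. \& K\"ohler, J. (2024), `Adaptive economic model predictive control: Performance guarantees for nonlinear systems', arXiv:2412.13046.

\bibitem[Gale \& Stewart(1953)]{gale}
Gale, D. \& Stewart, F.~M. (1953), Infinite games with perfect information, \emph{in} `Contributions to the Theory of Games II', Princeton University Press, pp.~245--266.

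\bibitem[Garcelon et~al.(2020)]{garcelon}
Garcelon, E., Ghavamzadeh, M., Lazaric, A. \& Pirotta, M. (2020), Conservative exploration in reinforcement learning, \emph{in} `Proc. AISTATS', PMLR 108, pp.~1431--1441.

\bibitem[Gros \& Zanon(2020)]{gros}
Gros, S. \& Zanon, M. (2020), `Data-driven economic NMPC using reinforcement learning', \emph{IEEE Trans. Autom. Control} \textbf{65}(2), 636--648.

\bibitem[Heger(1994)]{heger}
Heger, M. (1994), Consideration of risk in reinforcement learning, \emph{in} `Proc. 11th Int. Conf. Machine Learning', pp.~105--111.

\bibitem[K\"ohler et~al.(2022)]{kohler}
K\"ohler, J., Wabersich, K.~P., Berberich, J. \& Zeilinger, M.~N. (2022), `State space models vs. multi-step predictors in predictive control: Are state space models complicating safe data-driven designs?', arXiv:2203.15471.

\bibitem[Korf(1990)]{korf}
Korf, R.~E. (1990), `Real-time heuristic search', \emph{Artificial Intelligence} \textbf{42}, 189--211.

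\bibitem[Lunardi et~al.(2026)]{lunardi}
Lunardi, G., Fontanari, E., Saveriano, M. \& Del~Prete, A. (2026), `Beyond terminal constraints: Reliable robot control with learned safe sets', arXiv:2611.06196.

\bibitem[Maddalena et~al.(2021)]{maddalena}
Maddalena, E.~T., Scharnhorst, P., Jiang, Y. \& Jones, C.~N. (2021), KPC: Learning-based model predictive control with deterministic guarantees, \emph{in} `Proc. Learning for Dynamics and Control', PMLR 144, pp.~1015--1026.

\bibitem[Oh et~al.(2026)]{oh}
Oh, D.~D., Nguyen, D.~P., Hu, H. \& Fisac, J.~F. (2026), Provably optimal reinforcement learning under safety filtering, \emph{in} `Proc. IASEAI'.

\bibitem[Ortner \& Ryabko(2012)]{ortner}
Ortner, R. \& Ryabko, D. (2012), Online regret bounds for undiscounted continuous reinforcement learning, \emph{in} `Advances in Neural Information Processing Systems 25'.

\bibitem[Prajapat et~al.(2025)]{prajapat}
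Prajapat, M., K\"ohler, J., Zeilinger, M.~N. \& Krause, A. (2025), `Safe and near-optimal control with online dynamics learning', arXiv:2509.16650.

\bibitem[Saccani et~al.(2023)]{saccani}
Saccani, D., Ferrari-Trecate, G., Zeilinger, M.~N. \& K\"ohler, J. (2023), `Homothetic tube model predictive control with multi-step predictors', \emph{IEEE Control Syst. Lett.} \textbf{7}, 3561--3566.

\bibitem[Steffen \& Cannon(2026)]{steffen}
Steffen, S. \& Cannon, M. (2026), `Robust multi-step model predictive control with guaranteed stability', arXiv:2606.25684.

\bibitem[Terzi et~al.(2022)]{terzi}
Terzi, E., Farina, M., Fagiano, L. \& Scattolini, R. (2022), `Robust multi-rate predictive control using multi-step prediction models learned from data', \emph{Automatica} \textbf{136}, 109852.

\bibitem[Wabersich \& Zeilinger(2021)]{wabersich}
Wabersich, K.~P. \& Zeilinger, M.~N. (2021), `A predictive safety filter for learning-based control of constrained nonlinear dynamical systems', \emph{Automatica} \textbf{129}, 109597.

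\bibitem[Wei et~al.(2020)]{wei}
Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H. \& Jain, R. (2020), Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes, \emph{in} `Proc. 37th Int. Conf. Machine Learning'.

\bibitem[Yang et~al.(2019)]{yang}
Yang, L.~F., Ni, C. \& Wang, M. (2019), `Learning to control in metric space with optimal regret', arXiv:1905.01576.

\end{thebibliography}

\appendix
\section{Details of the second example}\label{app:example}
\subsection{Prediction sets and terminal set}
The one-step and two-step prediction errors are at most $0.65$ and $0.975$ in magnitude, so Assumption~\ref{as:pred} holds. If a nonempty set satisfies \eqref{eq:onestep}, its supremum $s$ obeys $s/2+1\le s$. Thus $s\ge2$, and the set is not contained in $\X$.

For $|x|\le1.4$, the plan $\pi_T=(0,0)$ gives $\T_1\subseteq[-1.7,1.7]$ and $\T_2\subseteq[-1.35,1.35]$, so it is feasible. With $\ell_T=0$ we have $J(x,\pi_T)\le1.4^2+1.7^2=4.85=2\sigma^2$.

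\subsection{Optimal average cost}
For $|x|\le1.4$, the plan $(-0.8\,\omega,\ 0.4\,\omega)$ gives $\T_1\subseteq[-1.9,1.9]$ and $\T_2\subseteq[-1.35,1.35]$, so it is strictly feasible. Selecting it at every step with $d_k=0$ yields $x_{k+1}=x_k/2+0.2\,\omega$. The state remains in $\X_T$ and tends to $0.4\,\omega$, and hence $\sigma_*^2(\{0\})\le0.8\,\omega^2$.

Conversely, consider any bounded trajectory with $d_k\to0$. The means $\bar x_t$ and $\bar u_t$ of the first $t$ states and inputs satisfy $\bar x_t/2-\bar u_t\to\omega$. By convexity and the Cauchy--Schwarz inequality,
\[
\frac1t\sum_{k=0}^{t-1}\ell_k\ge\bar x_t^2+\bar u_t^2\ge0.8\,(\bar x_t/2-\bar u_t)^2\to0.8\,\omega^2 .
\]
Together with Theorem~\ref{thm:main}, this gives the limit stated in Section~\ref{sec:example}.

\end{document}
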